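# A Short Convergence Proof for Outer Approximation in Generalized Convex Multiplicative Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konno, Kuno and Yajima gave an outer approximation algorithm for minimizing, over a compact convex set, a convex function plus $p$ products of pairs of positive convex functions. We give a short, direct proof of their convergence theorem. In hyperbolic polar coordinates, one identity describes both their reduction to $2p$ variables and their cuts, and convergence follows by counting separated points in $p$ intervals. With exactly solved relaxations and tolerance $\epsilon>0$, the count also shows that at most $p+L/\sqrt\epsilon$ cuts are made, where $L$ is the logarithmic size of the initial box.

**Key words.** Global optimization, multiplicative programming, cutting planes, convergence proof, iteration bound.

## 1. Introduction

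This note concerns the algorithm of Konno, Kuno and Yajima [6] for the problem

$$
(\mathrm P)\quad\left|\begin{array}{ll}\text{minimize}& f(x)=g(x)+\sum_{i=1}^p f_i(x)g_i(x)\\ \text{subject to}& x\in X.\end{array}\right.\tag{1.1}
$$

Here $X\subset R^n$ is nonempty, compact and convex, the functions $g,f_i,g_i:R^n\to R$ are convex, and all $f_i,g_i$ are positive on $X$. Extending a transformation of [5], they replace (P) by a concave program in $2p$ variables, which they solve by cutting planes. Their main result [6, Theorem 3.3] has two parts. With a positive tolerance, the algorithm stops at an approximate solution. With tolerance zero, all accumulation points of the iterates solve the concave program.

The proof in [6] follows the classical pattern of [2, 3, 4]. One supposes that the algorithm does not stop, extracts a convergent subsequence, constructs a limiting cut, and passes to the limit to reach a contradiction. A second known approach shows that the iterates of a cutting plane method are separated, and bounds their number by packing. See Lan [7, Proposition 1], who traces the construction to Ruszczyński, and also [1]. Pirani [9, Theorem 7.2] recently combined packing with a Taylor estimate to bound the number of gradient cuts of a smooth convex function by $O(\epsilon^{-d/2})$, where $d$ is the dimension spanned by the Hessian ranges. The order $\epsilon^{-1/2}$ is also familiar from piecewise linear approximation in one variable [8, 10].

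We borrow the idea of separation from this work. Our contribution is a choice of coordinates in which it takes one line. Each cut has an angle, and the violation of an iterate is at most the squared difference between its angle and that of any earlier cut in the same coordinate plane. It then remains to count points on a line. No limiting cut, Lipschitz constant, Taylor estimate or volume comparison is needed. The same argument gives an iteration bound and an error bound, neither of which appears in [6]. We use no result of the cited papers.

Section 2 introduces the coordinates and derives the reduction. Section 3 states the algorithm and proves the convergence theorem. The remaining sections are not needed for that proof: Section 4 shows that the iteration bound is asymptotically sharp up to a factor of two, and Section 5 weakens the hypotheses.

## 2. The Reduction in Hyperbolic Coordinates

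Let $f^*$ be the optimal value of (P). Adding a constant to $g$ changes neither the iterates nor the stopping tests below, so we normalize

$$\min_{x\in X}g(x)=0.\tag{2.1}$$

In particular $f^*>0$. For $z=(\zeta,\eta)\geq0$ in $R^p\times R^p$, define as in [6]

$$F(x,z)=g(x)+\frac12\sum_{i=1}^p\left[\zeta_if_i(x)^2+\eta_ig_i(x)^2\right],\qquad G(z)=\min_{x\in X}F(x,z),\tag{2.2}$$

$$\Psi=\{z\geq 0\mid \zeta_i\eta_i\geq1,\ i=1,\dots,p\}.$$

Let $x(z)$ be any minimizer in (2.2). Finding it is a convex program, since the square of a positive convex function is convex. As $g\geq0$ on $X$, we have the scaling rule

$$0\le z\leq\lambda z',\quad\lambda\geq1\quad\Longrightarrow\quad G(z)\leq\lambda G(z'),\tag{2.3}$$

because the same inequality holds for $F(x,\cdot)$ at each $x\in X$.

When all components of $z$ are positive, write

$$\zeta_i=r_ie^{\theta_i},\qquad\eta_i=r_ie^{-\theta_i},\qquad r_i=\sqrt{\zeta_i\eta_i}.$$

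We call $r_i$ the *radius* and $\theta_i$ the *angle* of $z$ in plane $i$. Thus $\Psi$ consists of the points whose radii are all at least 1. For every real $\varphi$,

$$\tfrac12\left(\zeta_ie^{-\varphi}+\eta_ie^{\varphi}\right)=r_i\cosh(\theta_i-\varphi).\tag{2.4}$$

**THEOREM 2.1** ([6, Section 2]). *The function $G$ is concave and nondecreasing, and*

$$f^*\leq f(x(z))\leq G(z)\qquad\text{for all }z\in\Psi.\tag{2.5}$$

*The minimum of $G$ on $\Psi$ is $f^*$. It is attained exactly at the points with $\zeta_i=1/\eta_i=g_i(x^*)/f_i(x^*)$ for all $i$, where $x^*$ solves* (P). *For each such point $z$, $x(z)$ solves* (P).

*Proof.* The function $G$ is a minimum of nondecreasing affine functions, which gives the first assertion. Take $\varphi=\varphi_i(x):=\log(g_i(x)/f_i(x))$ in (2.4) to obtain

$$F(x,z)=g(x)+\sum_{i=1}^pf_i(x)g_i(x)\,r_i\cosh(\theta_i-\varphi_i(x)).\tag{2.6}$$

On $X\times\Psi$ we therefore have $F(x,z)\geq f(x)$, with equality exactly when $r_i=1$ and $\theta_i=\varphi_i(x)$ for all $i$. Minimizing over $x$ and then over $z$ gives the remaining assertions. □

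## 3. Convergence of the Outer Approximation Method

Fix a minimizer $z^*$ of $G$ on $\Psi$, and positive lower bounds $\underline\zeta_i\leq\zeta_i^*$ and $\underline\eta_i\leq\eta_i^*$. For instance, the minima of $g_i/f_i$ and $f_i/g_i$ over $X$ will do. Put

$$\alpha_i=\log\underline\zeta_i,\qquad\beta_i=-\log\underline\eta_i,\qquad L=\sum_{i=1}^p(\beta_i-\alpha_i).$$

The initial box of [6] is

$$\Omega_0=\{z>0\mid \log\zeta_i\in[\alpha_i,\beta_i],\ -\log\eta_i\in[\alpha_i,\beta_i],\ i=1,\dots,p\}.\tag{3.1}$$

It contains $z^*$, since $\zeta_i^*\eta_i^*=1$. Hence the master problem

$$
(\mathrm{MP})\quad\left|\begin{array}{ll}\text{minimize}& G(z)\\ \text{subject to}& z\in\Psi\cap\Omega_0\end{array}\right.\tag{3.2}
$$

has optimal value $f^*$.

The angle $\theta_i$ is the mean of $\log\zeta_i$ and $-\log\eta_i$, so

$$\theta_i\in[\alpha_i,\beta_i]\qquad\text{for all }z\in\Omega_0.\tag{3.3}$$

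For $z\in\Omega_0$, let $\hat z$ be the point with the same angles and all radii equal to 1. By (3.3), $\hat z\in\Psi\cap\Omega_0$.

### 3.1. THE ALGORITHM AND ITS CUTS

The following is the algorithm of [6], with tolerance $\epsilon\geq0$. Ties may be broken arbitrarily.

**ALGORITHM OAM**

*Step 0.* Set $k=0$.

*Step 1.* Find a global minimizer $z^k=(\zeta^k,\eta^k)$ of $G$ on $\Omega_k$.

*Step 2.* Choose $t=t_k$ minimizing $\zeta_t^k\eta_t^k$, and call $\delta_k=1-\zeta_t^k\eta_t^k$ the *violation*. If $\delta_k\leq\epsilon$, stop and return $\hat z^k$.

*Step 3.* Obtain $\Omega_{k+1}$ from $\Omega_k$ by adding the cut

$$\zeta_t\sqrt{\eta_t^k/\zeta_t^k}+\eta_t\sqrt{\zeta_t^k/\eta_t^k}\geq2.\tag{3.4}$$

*Step 4.* Increase $k$ by one and go to Step 1. □

By (2.4), the cut (3.4) reads

$$r_t\cosh(\theta_t-\theta_t^k)\geq1.\tag{3.5}$$

Every point of $\Psi$ satisfies it, so $z^*\in\Omega_k$ for all $k$. Step 1 is thus well defined, as it amounts to minimizing the continuous function $F$ on the nonempty compact set $X\times\Omega_k$. Moreover,

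$$G(z^k)\leq f^*.\tag{3.6}$$

### 3.2. THE CONVERGENCE THEOREM

**LEMMA 3.1.** *For every $\delta>0$, at most $p+L/\sqrt\delta$ iterations have $\delta_k>\delta$.*

*Proof.* If $j<k$ and $t_j=t_k=t$, then $z^k$ satisfies the cut made at iteration $j$. By (3.5),

$$\delta_k=1-(r_t^k)^2\leq\tanh^2(\theta_t^k-\theta_t^j)\leq(\theta_t^k-\theta_t^j)^2.\tag{3.7}$$

So for each $t$, the iterations with $t_k=t$ and $\delta_k>\delta$ have angles $\theta_t^k$ more than $\sqrt\delta$ apart. These angles lie in $[\alpha_t,\beta_t]$, so there are at most $1+(\beta_t-\alpha_t)/\sqrt\delta$ of them. Sum over $t$. □

**THEOREM 3.2.** *Assume the hypotheses stated after* (1.1), *the normalization* (2.1), *and the choice of $\Omega_0$ above.*

(a) *If $\epsilon>0$, Algorithm OAM stops after at most $p+L/\sqrt\epsilon$ cuts and returns a feasible point $\hat z^k$ of* (MP). *If also $\epsilon<1$, then*

$$f^*\leq f(x(\hat z^k))\leq G(\hat z^k)\leq\frac{f^*}{\sqrt{1-\epsilon}}.\tag{3.8}$$

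(b) *If $\epsilon=0$, either the algorithm stops and $z^k$ is globally optimal for* (MP), *or it generates an infinite sequence $\{z^k\}$ all of whose accumulation points are globally optimal for* (MP).

*Proof.* (a) A cut is made only when $\delta_k>\epsilon$, so Lemma 3.1 bounds the number of cuts. At termination all radii of $z^k$ are at least $\sqrt{1-\epsilon}$, whence $\hat z^k\leq z^k/\sqrt{1-\epsilon}$. Now (3.8) follows from (2.5), (2.3) and (3.6).

(b) If the algorithm stops, then $z^k\in\Psi\cap\Omega_0$, and $z^k$ is optimal by (3.6). Otherwise $\delta_k\to0$ by Lemma 3.1, so every accumulation point $\tilde z$ lies in $\Psi\cap\Omega_0$. Given $\lambda>1$, some iterate satisfies $\tilde z\leq\lambda z^k$, because $\tilde z$ has positive components. By (2.3) and (3.6), $G(\tilde z)\leq\lambda f^*$. Since $\lambda>1$ is arbitrary, $\tilde z$ is optimal. □

Theorem 3.2 contains [6, Theorem 3.3]. Without the normalization (2.1), one subtracts $\min_Xg$ from $f$, $G$ and $f^*$ in (3.8).

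A second stopping test is considered in [6], namely

$$G(\hat z^k)-G(z^k)\leq\epsilon.\tag{3.9}$$

Lemma 3.1 does not depend on the test, so it covers this variant too.

**COROLLARY 3.3.** *Under the assumptions of Theorem 3.2, let $\epsilon>0$ and use* (3.9) *in Step 2. Then the algorithm stops after at most $p+L\sqrt{1+f^*/\epsilon}$ cuts, with $f(x(\hat z^k))\leq G(\hat z^k)\leq f^*+\epsilon$.*

*Proof.* Put $\lambda=1+\epsilon/f^*$ and $\delta=1-1/\lambda$. If $\delta_k\leq\delta$, then $\hat z^k\leq\sqrt\lambda\,z^k\leq\lambda z^k$. By (2.3) and (3.6),

$$G(\hat z^k)-G(z^k)\leq(\lambda-1)G(z^k)\leq\epsilon.$$

Cuts are therefore made only when $\delta_k>\delta$, and Lemma 3.1 applies with $1/\delta=1+f^*/\epsilon$. The error bound follows from (2.5), (3.9) and (3.6). □

### 3.3. AN ILLUSTRATION

In the example of [6, Section 3.4], the first cut is made in plane 1 at $(1/9,1/9)$, which has angle 0. The algorithm returns to this plane at iteration 2, with $(\zeta_1,\eta_1)=(1/9,17/9)$ and angle $-\frac12\log17$. Here

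$$\delta_2=1-\frac{17}{81}=\left(\frac89\right)^2=\tanh^2\left(\tfrac12\log17\right).$$

The first inequality of (3.7) is an equality because the new iterate lies on the earlier cutting line.

## 4. The Number of Cuts in the Worst Case

The experiments in [6] use far fewer cuts than Theorem 3.2 allows. Nevertheless, as $\epsilon\to0$, the bound cannot be improved in general by more than a factor of two.

**PROPOSITION 4.1.** *Let $\alpha_i<\beta_i$ for all $i$, and take*

$$X=\prod_{i=1}^p[\alpha_i,\beta_i],\qquad g=0,\qquad f_i(x)=e^{-x_i/2},\qquad g_i(x)=e^{x_i/2},$$

*with $\Omega_0$ given by* (3.1). *For $0<\epsilon<1$, Algorithm OAM with the test $\delta_k\le\epsilon$ makes at least $L/(2\operatorname{artanh}\sqrt\epsilon)-p$ cuts.*

*Proof.* Here $f_ig_i=1$ and $\varphi_i(x)=x_i$. By (2.6) and (3.3), $G(z)=\sum_ir_i$ on $\Omega_0$. Each constraint of $\Omega_k$ involves a single plane, so $\Omega_k$ is a product of $p$ polygons, and $z^k$ minimizes the radius on each of them. Put $h=\operatorname{artanh}\sqrt\epsilon$. At termination, every point of every polygon thus has radius at least $\sqrt{1-\epsilon}=1/\cosh h$.

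Suppose some $\theta\in[\alpha_i+h,\beta_i-h]$ is farther than $h$ from the angle of every cut made in plane $i$. Choose $r$ slightly below $1/\cosh h$. The point with radius $r$ and angle $\theta$ satisfies these finitely many cuts by (3.5). It also satisfies the bounds in (3.1), because $e^{-h}<r<1$. It therefore belongs to polygon $i$, which is impossible.

Consequently, if $m_i$ cuts are made in plane $i$, then $m_i$ intervals of length $2h$ cover $[\alpha_i+h,\beta_i-h]$. This gives $2hm_i\geq\beta_i-\alpha_i-2h$, which also holds when that interval is empty. Sum over $i$. □

## 5. Extensions

Convexity served only to make the evaluation of $G$ a convex program. Theorems 2.1 and 3.2 and Corollary 3.3 hold, with the same proofs, whenever $X$ is nonempty and compact, $g,f_i,g_i$ are continuous on $X$, and $f_i,g_i>0$ on $X$. In particular, they apply to the fractional objective of [6, Section 5],

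$$g(x)+\sum_{i=1}^p\frac{c_i^Tx+c_{i0}}{d_i^Tx+d_{i0}},$$

when all numerators and denominators are positive on $X$. Take $f_i$ to be the $i$th numerator and $g_i$ the reciprocal of the $i$th denominator.

Our bounds count cuts only. They do not measure the work of Step 1, which is assumed to be carried out exactly.
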